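# Generic exactness of contingent derivatives and generic attainment of the Pareto frontier in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the separable Banach spaces $X$ on which the contingent derivative of every locally bounded, compact-valued $\gamma$-paraconvex multifunction ($\gamma>1$) is generically a first order approximation for all linear scalarizations at once. They are also the spaces for which a generic linear perturbation makes the whole Pareto frontier attained, for continuous objectives with relatively compact range on closed bounded subsets of $X^*$ and ordering cones with interior. All closed subspaces of $X$ have these properties if and only if $X$ is asymptotically $c_0$. On $\ell_p$, $1<p<\infty$, we find the exact number of objectives allowed (in the first problem, for $\gamma\le2$ and $\gamma<p$).

2020 *Mathematics Subject Classification*: Primary 90C29; Secondary 49J53, 46B20.

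*Key words and phrases*: contingent derivative, $\gamma$-paraconvex multifunction, Pareto frontier, variational principle, asymptotically $c_0$ space.

## 1. Introduction

Paraconvex multifunctions go back to Rolewicz [16]. Amahroq and Taa [1] showed that, under compactness assumptions, they satisfy
$$F(x+v)-y\subset DF(x,y)(v)+c\|v\|^\gamma B_Y ,$$
where $DF$ is the contingent derivative. They deduced sufficient optimality conditions when $\dim X<\infty$. In finite dimensions this derivative is also the basis of Tanino's sensitivity analysis [19].

In infinite dimensions two difficulties arise. The inclusion may be far from an equality even to first order, and Pareto minimal values need not be attained.

For one scalar objective both difficulties disappear generically on a large class of spaces. The first is removed by the theorem of Asplund [2], extended to paraconvex functions by Rolewicz [17]. For converse results see Godefroy, Montesinos and Zizler [10] and Deville, Godefroy, Hare and Zizler [5]. The second is removed by Stegall's variational principle [18].

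A multiobjective problem, however, has uncountably many scalarizations, and each has its own exceptional set. Vector variational principles such as those of Finet, Quarta and Troestler [7] produce one efficient point. The parametric principle of Deville and Procházka [6] lets the perturbation depend on the parameter. Lindenstrauss, Preiss and Tišer [12], [13] relate the simultaneous differentiability of finitely or countably many Lipschitz functions to the asymptotic geometry of $X$.

Here we determine, for separable $X$, when one generic point serves the whole problem. For compact data, each of the two difficulties disappears generically exactly when $X^*$ is separable and contains no tree of a certain kind (Theorem 3.1). This holds for $C(K)$ with $K$ countable and compact, and fails for every infinite-dimensional superreflexive space. It holds for all closed subspaces of $X$ exactly when $X$ is asymptotically $c_0$ (Theorem 4.1).

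With $m\ge2$ objectives and $X=\ell_p$, $1<p<\infty$, generic attainment holds if and only if $m<p$. For $\gamma\le2$ and $\gamma<p$, generic first order approximation holds if and only if $m\le1+2p(\gamma-1)/\gamma$ (Theorem 5.1).

## 2. Preliminaries

Throughout, $X$ is a separable real Banach space, $Y\ne\{0\}$ is a real Banach space, and $\gamma>1$. We write $B_X$ for the closed unit ball, $B(x,r)$ for an open ball, and $\operatorname{CL}$ for norm closure. A statement holds for *generic* $x$ if it fails only on a meagre set. Subspaces of finite codimension are always closed.

**Definition 2.1.** A multifunction $F$ from a nonempty open convex set $\Omega\subset X$ into $Y$ is *admissible* if it is locally bounded, has nonempty compact values, and is $\gamma$-paraconvex. The last condition means that for some $c\ge0$, all $x,x'\in\Omega$ and all $\alpha\in\,]0,1[$,
$$\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+c\min(\alpha,1-\alpha)\|x-x'\|^\gamma B_Y.\tag{2.1}$$
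If $c=0$ is possible, $F$ is *convex*.

Taking $x=x'$ shows that the values are convex. The *scalarizations* of $F$ are
$$\sigma_u(x)=\min\{\langle u,y\rangle:y\in F(x)\},\qquad u\in Y^*.$$
For compact convex values, separation shows that (2.1) holds if and only if every $g=\sigma_u$ with $\|u\|\le1$ satisfies
$$g(\alpha x+(1-\alpha)x')\le\alpha g(x)+(1-\alpha)g(x')+c\min(\alpha,1-\alpha)\|x-x'\|^\gamma.\tag{2.2}$$

Inequality (2.2) gives, for $0<s<t$,
$$\frac{g(x+sv)-g(x)}s\le\frac{g(x+tv)-g(x)}t+ct^{\gamma-1}\|v\|^\gamma .$$
As in the convex case, this has two consequences. A uniformly bounded family satisfying (2.2) on a ball is equi-Lipschitz on each smaller concentric ball. If $g$ is Lipschitz, the directional derivative $g'(x;\cdot)$ exists, is continuous and sublinear, and
$$g(x+v)\ge g(x)+g'(x;v)-c\|v\|^\gamma.\tag{2.3}$$

For $y\in F(x)$, the *contingent derivative* $DF(x,y)(v)$ of Aubin [3] consists of the limits of sequences $(w_n)$ such that $y+t_nw_n\in F(x+t_nv_n)$ for some $t_n\downarrow0$ and $v_n\to v$. We need the following variant of [1, Proposition 2.1].

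**PROPOSITION 2.1.** *Let $F$ be admissible and $y\in F(x)$. Then:*

(i) *$F(x+v)-y\subset DF(x,y)(v)+c(1-2^{1-\gamma})^{-1}\|v\|^\gamma B_Y$ whenever $x+v\in\Omega$.*

(ii) *If $\langle u,y\rangle=\sigma_u(x)$, then $\sigma_u'(x;v)=\inf\langle u,DF(x,y)(v)\rangle$ for all $v$.*

*Proof.* (i) Let $w_0\in F(x+v)-y$. Repeated use of (2.1) with $\alpha=1/2$ gives $w_n$ such that
$$y+2^{-n}w_n\in F(x+2^{-n}v),\qquad\|w_{n+1}-w_n\|\le c2^{n(1-\gamma)}\|v\|^\gamma .$$
The sequence $(w_n)$ converges, and its limit is the required element of $DF(x,y)(v)$.

(ii) Apply (i) to $tv$ and let $t\downarrow0$ to get "$\ge$". The reverse inequality follows from the definition of $DF$, since $\sigma_u$ is locally Lipschitz. ∎

**Definition 2.2.** We say that $DF$ is *exact* at $x$ if, for every $u\in Y^*$ and every $y$ minimizing $u$ on $F(x)$,
$$\min\langle u,F(x+v)\rangle=\langle u,y\rangle+\inf\langle u,DF(x,y)(v)\rangle+o(\|v\|).$$

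By Proposition 2.1 this means that every $g=\sigma_u$ satisfies
$$g(x+v)=g(x)+g'(x;v)+o(\|v\|).\tag{2.4}$$

Let $g$ be Lipschitz and satisfy (2.2) on an open ball $V$. For $\delta\ge0$, let $\partial_\delta g(x)$ be the convex set of all $a\in X^*$ such that
$$g(x')\ge g(x)+\langle a,x'-x\rangle-c\|x'-x\|^\gamma-\delta\quad\text{for all }x'\in V.$$
By (2.3), the set $\partial g(x):=\partial_0g(x)$ consists of the linear minorants of $g'(x;\cdot)$, so it is nonempty. We call $g$ *tight* at $x$ if every bounded sequence $a_n\in\partial_{\delta_n}g(x)$ with $\delta_n\to0$ has a norm convergent subsequence.

**LEMMA 2.1.** (i) *If $g$ is tight at $x$, then (2.4) holds.*

(ii) *Otherwise there are $a\in\partial g(x)$, numbers $\delta_n\to0$ and a weak$^*$ null sequence of unit functionals $d_n$ such that $a+\varepsilon d_n\in\partial_{\delta_n}g(x)$ for all $n$ and all sufficiently small $\varepsilon>0$.*

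*Proof.* (i) Let $v_n\to0$ and $a_n\in\partial g(x+v_n)$. Then $(a_n)$ is bounded and $a_n\in\partial_{\delta_n}g(x)$ for some $\delta_n\to0$. Along a subsequence, $a_n$ converges in norm to an element of $\partial g(x)$, and so
$$g(x+v_n)-g(x)\le\langle a_n,v_n\rangle+c\|v_n\|^\gamma\le g'(x;v_n)+o(\|v_n\|).$$
Together with (2.3) this gives (2.4).

(ii) Take a sequence violating tightness. We may assume that $a_n\to a$ weak$^*$ and $\inf\|a_n-a\|>0$. Then $a\in\partial g(x)$. Put $d_n=(a_n-a)/\|a_n-a\|$ and use the convexity of $\partial_{\delta_n}g(x)$. ∎

The next two facts are standard.

**LEMMA 2.2.** (i) *If $(d_n)$ is a weak$^*$ null sequence of unit functionals and $E\subset X$ has finite codimension, then $\liminf\|d_n|_E\|\ge1/2$.*

(ii) *If $X^*$ is nonseparable, then for some $\varepsilon>0$ the ball $B_{X^*}$ contains a countably infinite $\varepsilon$-separated set without weak$^*$ isolated points.*

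*Proof.* (i) Suppose that $\|d_n|_E\|=\operatorname{dist}(d_n,E^\perp)\to\lambda$. Since $\dim E^\perp<\infty$, along a subsequence $\|d_n-b\|\to\lambda$ for some $b$. Weak$^*$ lower semicontinuity gives $\|b\|\le\lambda$, whence $1\le2\lambda$.

(ii) Take an uncountable separated set, keep those of its points that are weak$^*$ condensation points, and pass to a countable weak$^*$ dense subset. ∎

We turn to multiobjective problems. By *admissible data* we mean:

- a nonempty closed bounded set $C\subset X^*$;
- a continuous map $f:C\to Y$ with relatively compact range;
- a pointed closed convex cone $Y^+\subset Y$ and a point $e\in\operatorname{Int}(Y^+)$.

All topologies here are norm topologies, and neither $C$ nor $f$ is assumed convex. For $x\in X$ consider
$$(P_x)\qquad\text{Minimize } f_x(a):=f(a)-\langle a,x\rangle e\ \text{ subject to } a\in C.$$
The *frontier* of $(P_x)$ is the set of weak Pareto minimal points of $A=\operatorname{CL}f_x(C)$, that is, of those $\bar y\in A$ with $(A-\bar y)\cap(-\operatorname{Int}(Y^+))=\emptyset$. It contains all Pareto minimal points of $A$. We say that it is *attained* if it lies in $f_x(C)$.

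We use the Gerth–Weidner function [9], $\xi(y)=\inf\{t:te-y\in Y^+\}$. It is Lipschitz, it satisfies $\xi(0)=0$ and $\xi(y+te)=\xi(y)+t$, and it is negative exactly on $-\operatorname{Int}(Y^+)$. Put
$$g_y(x)=\sup_{a\in C}\{\langle a,x\rangle-\xi(f(a)-y)\}.\tag{2.5}$$
This expression is convex in $x$ and Lipschitz in $(x,y)$.

**LEMMA 2.3.** *If $g_y$ is tight at $x$ for every $y\in\operatorname{CL}f(C)$, then the frontier of $(P_x)$ is attained.*

*Proof.* Let $\bar y=\lim f_x(a_n)$ belong to the frontier. We may assume that $f(a_n)\to y$ and $\langle a_n,x\rangle\to t$, so that $\bar y=y-te$. For all $a\in C$,
$$0\le\xi(f_x(a)-\bar y)=\xi(f(a)-y)-\langle a,x\rangle+t.$$
Hence $g_y(x)=t$, and $(a_n)$ is a maximizing sequence in (2.5). Therefore $a_n\in\partial_{\delta_n}g_y(x)$ with $\delta_n\to0$. A subsequence converges to some $a\in C$, and $f_x(a)=\bar y$. ∎

## 3. Exactness and attainment

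A *tree* $T$ will be a rooted tree in which every node has a finite nonzero number of children. We write $|s|$ for the level of $s$, the root having level $0$. The notation $r\succeq t$ means that $r$ equals $t$ or descends from $t$.

**Definition 3.1.** A family $(x_s^*)_{s\in T}$ of unit functionals is an *evasive tree* in $X^*$ if:

- $x_s^*\to0$ weak$^*$ as $|s|\to\infty$;
- for every $s\in T$ and $x\in B_X$ there is a child $t$ of $s$ such that $\langle x_r^*,x\rangle\le2^{-|s|}$ for all $r\succeq t$.

**Remark 3.1.** (i) Let $t_1,\dots,t_N$ be the children of $s$. The second condition says that
$$\min_j\langle x_{r_j}^*,x\rangle\le2^{-|s|}\quad\text{for all }x\in B_X\text{ and all }r_1\succeq t_1,\dots,r_N\succeq t_N.\tag{3.1}$$
By the minimax theorem, this means that the convex hull of $x_{r_1}^*,\dots,x_{r_N}^*$ always meets $2^{-|s|}B_{X^*}$.

(ii) Replacing each $x_s^*$ by some $x_r^*$ with $r\succeq s$ preserves the definition. So we may assume that the functionals are distinct and that $|x_s^*|\le2^{-|s|}$ on a prescribed compact set.

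**THEOREM 3.1** (Generic exactness and attainment). *For a separable Banach space $X$ and $\gamma>1$, the following are equivalent:*

(i) *$X^*$ is separable and contains no evasive tree.*

(ii) *For every $Y$ and every admissible $F$, the derivative $DF$ is exact at generic $x\in\Omega$.*

(iii) *For every $Y$ and every convex admissible $F$, the derivative $DF$ is exact at some point.*

(iv) *For every $Y$ and all admissible data, the frontier of $(P_x)$ is attained for generic $x\in X$.*

The proof rests on the following proposition and lemma.

**PROPOSITION 3.1.** *Assume* (i). *Let $\mathcal G$ be a family of Lipschitz functions satisfying (2.2) on an open ball $V$, with a common $c$. Suppose that:*

(H) *For every $\bar x\in V$ and $\theta>0$, the family $\mathcal G$ splits into finitely many classes such that, for $g,\tilde g$ in the same class, some $b\in X^*$ satisfies*
$$|(g-\tilde g)(\bar x+v)-\langle b,v\rangle|\le\theta+6c\|v\|^\gamma\quad\text{whenever }\bar x\pm v\in V.$$

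*Then at generic $x\in V$ all members of $\mathcal G$ are tight.*

*Proof.* Suppose that the set $A$ of points where some member is not tight is nonmeagre. We shall build an evasive tree.

For $x\in A$ choose such a member $g^x$, and let $a^x$ and $(d_n^x)$ be given by Lemma 2.1(ii). Passing to a nonmeagre subset, we may use the same $\varepsilon$ for all $x\in A$. Call a unit functional $d$ *$\delta$-good for $x$* if $a^x+\varepsilon d\in\partial_\delta g^x(x)$.

*Claim.* For every nonmeagre $A'\subset A$ and $\eta>0$ there are nonmeagre sets $A_1,\dots,A_N\subset A'$, a finite set $H\subset X$ and $\delta>0$ with the following property. If, for each $j$, the functional $d_j$ is $\delta$-good for some $x_j\in A_j$ and $|d_j|\le\delta$ on $H$, then
$$\min_j\langle d_j,v\rangle\le\eta\quad\text{for all }v\in B_X.$$

To prove it, fix $\kappa>0$ with $(3+24/\varepsilon)\kappa\le\eta$. Choose $\bar x$ and $R$ such that $B(\bar x,2R)\subset V$, $6c(2R)^\gamma\le\kappa R$, and $A'\cap B(\bar x,R)$ is nonmeagre.

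Apply (H) at $\bar x$ with $\theta=\kappa R$, and compare each function with a fixed representative of its class. Since $X^*$ is separable, the resulting functionals $b$ fall into countably many sets of diameter at most $\kappa$, and so do the $a^x$. Hence there is a nonmeagre set $A''\subset A'\cap B(\bar x,R)$ such that, for $x,x'\in A''$,
$$\|a^x-a^{x'}\|\le\kappa,\qquad|g^x-g^{x'}|\le6\kappa R\ \text{ on }B(\bar x,2R).\tag{3.2}$$

There is a ball $B(\hat x,r)\subset B(\bar x,R)$, with $r\le R$, in which every nonempty open set meets $A''$ in a nonmeagre set. Note that $6c(2r)^\gamma\le\kappa r$. Apply (H) at $\hat x$ with $\theta=\kappa r$. Let $x,x'\in A''$ be such that $g^x$ and $g^{x'}$ are in the same class. Testing (H) against (3.2) for $\|v\|<R$ gives $\|b\|\le8\kappa$, and therefore
$$|g^x-g^{x'}|\le10\kappa r\quad\text{on }B(\hat x,r).\tag{3.3}$$

These classes divide $A''\cap B(\hat x,r)$ into finitely many sets. Let $S_1,\dots,S_N$ be the nonmeagre ones. Their union is dense in $B(\hat x,r)$. Choose nonmeagre sets $A_j\subset S_j$ of diameter at most $\kappa r$ and points $h_j\in A_j$. Put
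$$H=\{h_j-\hat x:j\le N\},\qquad\delta=\kappa r.$$

Let $x_j$, $d_j$ and $v$ be as in the Claim. By density there are $j$ and $x\in S_j$ with $\|x-\hat x-rv\|\le\kappa r$. We have
$$g^{x_j}(x)\ge g^{x_j}(x_j)+\langle a^{x_j}+\varepsilon d_j,x-x_j\rangle-c(2r)^\gamma-\kappa r,$$
$$g^x(x_j)\ge g^x(x)+\langle a^x,x_j-x\rangle-c(2r)^\gamma .$$
Adding these inequalities and using (3.2) and (3.3), we obtain $\varepsilon\langle d_j,x-x_j\rangle\le24\kappa r$. On the other hand,
$$x-x_j=rv+(x-\hat x-rv)+(\hat x-h_j)+(h_j-x_j),$$
so $\langle d_j,x-x_j\rangle\ge r\langle d_j,v\rangle-3\kappa r$. Thus $\langle d_j,v\rangle\le\eta$, which proves the Claim.

Now attach $A$ to the root. Given the set $A_s$ attached to a node $s$, apply the Claim with $\eta=2^{-|s|}$. This defines the children of $s$, their sets, and $H_s,\delta_s$.

Fix a dense sequence in $X$. For each node $t$ choose $x\in A_t$ and put $x_t^*=d_n^x$, with $n$ so large that:

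- for every ancestor $s$ of $t$, the functional $x_t^*$ is $\delta_s$-good for $x$ and $|x_t^*|\le\delta_s$ on $H_s$;
- $|x_t^*|\le2^{-|t|}$ on the first $|t|$ terms of the dense sequence.

The resulting family is weak$^*$ null and satisfies (3.1). This contradicts (i). ∎

For the converse we use the usual smoothing by convolution (see [4]). Fix vectors $w_j$ with dense span in $X$ and $\sum\|w_j\|\le1/2$. Let $\nu$ be the law of $\sum t_jw_j$, where the $t_j$ are independent and uniform on $[-1,1]$. It is carried by the compact set $W=\{\sum t_jw_j:|t_j|\le1\}$.

**LEMMA 3.1.** *Let $(z_i)$ be a sequence in a compact convex subset $Q$ of a Hilbert space $Z$. Let the functions $h_i$ satisfy $|h_i|\le2$ and (2.2) on $B(0,1)$, with a common $c$. Put*
$$\varphi(x,z)=\sup_i\,(h_i(x)-|z-z_i|^2)_+ .$$
*Assume that:*

(a) *there are unit vectors $v_i$ such that $\liminf_i h_i(x+tv_i)\ge t-t^\gamma$ whenever $0<t<1-\|x\|$;*

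(b) *for every $x\in B(0,1/2)$, some cluster point $\zeta$ of $(z_i)$ satisfies $\nu\{w:\varphi(x+w,\zeta)=0\}\ge1/2$.*

*Then there is an admissible $F$ from $B(0,1/2)$ into $Z\times\mathbb R$, with constant $c$, whose scalarizations are everywhere Gâteaux differentiable but have no common point of Fréchet differentiability. In particular, $DF$ is nowhere exact.*

*Proof.* Put $M=2+\max_Q|z|^2$ and
$$G(x)=\{(z,\tau)\in Q\times\mathbb R:\varphi(x,z)+|z|^2\le\tau\le M\}.$$
The function $\varphi(x,z)+|z|^2$ is the supremum of $|z|^2$ and of the functions $h_i(x)+2\langle z,z_i\rangle-|z_i|^2$. Hence $G$ satisfies (2.1): it suffices to raise the last coordinate of a convex combination. So $G$ is admissible.

Let $F(x)$ be the Minkowski integral $\int G(x+w)\,d\nu(w)$. This is the compact convex subset of $Q\times[0,M]$ whose scalarizations $\sigma_u(x)$ are the averages of those of $G(x+w)$. By (2.2), $F$ is admissible with constant $c$.

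Averaging over $t_j$ makes $\sigma_u$ differentiable along $w_j$. The continuous sublinear function $\sigma_u'(x;\cdot)$ is therefore linear.

Fix $x$, take $\zeta$ as in (b), and put $u=(-2\zeta,1)$. Up to an additive constant, the corresponding scalarization of $G$ is
$$\psi(x')=\min_{z\in Q}\{\varphi(x',z)+|z-\zeta|^2\}\ge0.$$
It vanishes wherever $\varphi(\cdot,\zeta)$ does. Since $\varphi\ge\frac12(h_i-|z-z_i|^2)$, we also have
$$\psi(x')\ge\tfrac12h_i(x')-|z_i-\zeta|^2 .$$

We use these facts on the set in (b), and (2.2) on its complement. Along a subsequence with $z_i\to\zeta$, Fatou's lemma gives, for small $t>0$,
$$\liminf_i\,[\sigma_u(x+tv_i)+\sigma_u(x-tv_i)-2\sigma_u(x)]\ge\tfrac14(t-t^\gamma)-c\|u\|(2t)^\gamma .$$
So $\sigma_u$ is not Fréchet differentiable at $x$. ∎

*Proof of Theorem 3.1.* (i)⇒(ii). Cover $\Omega$ by countably many balls $V$ on which $\mathcal G=\{\sigma_u:\|u\|\le1\}$ is equi-Lipschitz. By Proposition 3.1 and Lemma 2.1(i), it suffices to check (H).

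Since $F(\bar x)$ is compact, $B_{Y^*}$ splits into finitely many classes such that, for $u,u'$ in one class, $w=u-u'$ satisfies $|w|\le\theta/3$ on $F(\bar x)$. Take linear minorants $b$ and $b'$ of $\sigma_w'(\bar x;\cdot)$ and $\sigma_{-w}'(\bar x;\cdot)$. Put $\omega=\theta/3+2c\|v\|^\gamma$. As $\sigma_w\le\sigma_u-\sigma_{u'}\le-\sigma_{-w}$, inequality (2.3) gives
$$\langle b,v\rangle-\omega\le(\sigma_u-\sigma_{u'})(\bar x+v)\le-\langle b',v\rangle+\omega .$$
The same inequalities for $-v$ give $-\langle b',v\rangle\le\langle b,v\rangle+2\omega$, and (H) follows.

(ii)⇒(iii) is Baire's theorem.

(i)⇒(iv). The functions (2.5), for $y$ in the compact set $\operatorname{CL}f(C)$, satisfy (H) with $b=0$ on every ball. Apply Proposition 3.1 and Lemma 2.3.

It remains to show that (iii) and (iv) both fail when (i) does.

*First case: $X^*$ is nonseparable.* By [10], $X$ has an equivalent norm $g$ that satisfies (2.4) at no nonzero point. On a ball missing $0$, the multifunction $F(x)=[g(x),M]$ with $M$ large violates (iii).

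Next let $C=\{a_1,a_2,\dots\}$ be the set of Lemma 2.2(ii). Take $Y=\mathbb R$, $e=1$ and $f(a_i)=1/i$. For every $x$, the infimum of $f_x$ equals $-\sup_i\langle a_i,x\rangle$ and is not attained. So (iv) fails.

*Second case: $X^*$ contains an evasive tree.* By Remark 3.1(ii), we may assume that the $x_s^*$ are distinct and $|x_s^*|\le2^{-|s|}$ on $W$. In $Z=\ell_2(T)$, with unit vectors $\mathbf e_r$, put
$$z_s=\sum_{r\preceq s}2^{(3-|r|)/2}\mathbf e_r .$$
Every level of $T$ is finite, so the closed convex hull $Q$ of these points is compact.

Given $x\in B_X$, follow a branch $s_0,s_1,\dots$ from the root, choosing each time the child provided by Definition 3.1. Put $\zeta=\lim z_{s_n}$. For $r\in T$, let $n$ be the largest integer with $r\succeq s_n$. Then
$$\langle x_r^*,x+w\rangle\le2^{1-n}+2^{-n}<2^{2-n}\le|z_r-\zeta|^2\quad\text{for all }w\in W.\tag{3.4}$$

Enumerate $T$, put $h_s=x_s^*$, and choose unit vectors $v_s$ with $\langle x_s^*,v_s\rangle\to1$. By (3.4), Lemma 3.1 applies with $c=0$. Hence (iii) fails.

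The set $C=\{x_s^*:s\in T\}$ is closed and discrete. Let $Y$ be the space of continuous functions on $Q$, with its usual cone and $e=1$. Put $f(x_s^*)=|\cdot-z_s|^2$. These data are admissible.

For $x$ and $\zeta$ as above, $f_x(x_{s_n}^*)$ tends to $\bar y=|\cdot-\zeta|^2$, which vanishes at $\zeta$. By (3.4), every element of $f_x(C)$ is strictly positive at $\zeta$. Thus $\bar y$ is an unattained point of the frontier. This happens for every $x\in B_X$, so (iv) fails. ∎

Theorem 3.1 and the second case of its proof give the following result.

**COROLLARY 3.1.** *Let $X^*$ be separable. If $X^*$ contains no evasive tree, and all scalarizations of an admissible multifunction are everywhere Gâteaux differentiable, then they are all Fréchet differentiable at generic $x$. If $X^*$ contains an evasive tree, they may have no common point of Fréchet differentiability, even for a convex multifunction into a Hilbert space.*

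**COROLLARY 3.2.** *The conditions of Theorem 3.1 hold if $X^*$ is isomorphic to a subspace of $\ell_1$, in particular for $X=C(K)$ with $K$ countable and compact. They fail if $X$ is infinite-dimensional and superreflexive.*

*Proof.* Let $J:X^*\to\ell_1$ be linear with $\|a\|\le\|Ja\|\le M\|a\|$, and suppose that there is an evasive tree. Let $s$ have $N$ children.

Among the descendants of each child, choose a sequence of nodes, of increasing levels, such that the images of their functionals under $J$ converge coordinatewise. These functionals are normalized and weak$^*$ null, so the images are eventually at distance at least $1/3$ from their coordinatewise limit.

The gliding hump argument now selects one image from each sequence, together with disjoint finite sets $I_j$. The $j$th image has mass at least $1/4$ on $I_j$, while the others have total mass at most $1/(8N)$ there. All convex combinations of these images have norm at least $1/8$. This contradicts Remark 3.1(i) when $2^{|s|}>8M$.

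If $X$ is superreflexive, a normalized basic sequence in $X^*$ is weakly null and satisfies $\|\sum_{i\in I}x_i^*\|\le M|I|^{1/q}$ for some $M$ and some $q>1$ (see [11]). Distribute its terms over a tree whose nodes of level $n$ have $N_n$ children, where $MN_n^{1/q-1}\le2^{-n}$. This tree is evasive. ∎

**Remark 3.2.** Compactness of the values cannot be dropped in any infinite-dimensional $X$. If $(d_n)$ is a normalized weak$^*$ null sequence, then $g=\sup_n(d_n-1/n)_+$ violates (2.4) at $0$. Consider on $B(0,1)$ the convex multifunction
$$F(x)=\{y\in\ell_\infty(B_X):g(x-b)\le y(b)\le2\text{ for all }b\in B_X\}.$$
Its values are closed and bounded, and every translate $g(\cdot-b)$ is one of its scalarizations.

## 4. Subspaces

We now require the conditions of Theorem 3.1 on every closed subspace. The following notions belong to the asymptotic theory of [14].

**Definition 4.1.** Let $1<p\le\infty$. We say that $X$ has an *asymptotic upper $p$-estimate* if there is $K$ such that, for every $N$,
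$$\exists X_1\ \forall v_1\in B_{X_1}\ \dots\ \exists X_N\ \forall v_N\in B_{X_N}:\quad\|v_1+\dots+v_N\|\le KN^{1/p},$$
where the $X_j$ are subspaces of finite codimension. For $p=\infty$ we say that $X$ is *asymptotically $c_0$*.

The space $\ell_p$, $1<p<\infty$, has an asymptotic upper $p$-estimate. The space $c_0$ and Tsirelson's original reflexive space are asymptotically $c_0$.

**THEOREM 4.1.** *Every closed subspace of a separable Banach space $X$ satisfies the conditions of Theorem 3.1 if and only if $X$ is asymptotically $c_0$.*

We shall use a theorem of Freeman, Odell, Sarı and Zheng. Normalized weakly null sequences $(x_k^i)_k$, $i\in\mathbb N$, generate the *asymptotic model* $(\mathbf e_i)$ if, for all $n$ and all scalars $\alpha_i$,
$$\Big\|\sum_{i\le n}\alpha_ix_{k_i}^i\Big\|\to\Big\|\sum_{i\le n}\alpha_i\mathbf e_i\Big\|\quad\text{as }k_1\to\infty\text{ with }k_1<\dots<k_n.$$

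**LEMMA 4.1** [8]. *Suppose that $X$ is separable and does not contain $\ell_1$. If all these asymptotic models are equivalent to the unit vector basis of $c_0$, then $X$ is asymptotically $c_0$.*

The next lemma is a version, for countably many sequences, of Odell's Schreier unconditionality [15].

**LEMMA 4.2.** *Let $R_1,R_2,\dots$ be weakly null sequences in $B_X$, and let $\rho:\mathbb N\to\mathbb N$. Call a nonempty finite set $A$ allowed if $|A|\le\min A$ and $\rho\le\min A$ on $A$.*

*There are $k(1)<k(2)<\dots$ such that the vectors $v_l=R_{\rho(l)}(k(l))$ have the following property. For every allowed $A$ there are $\lambda_l\ge0$ such that $\sum_A\lambda_l\ge\|\sum_Av_l\|$ and*
$$\sum_{l\in A}\lambda_lc_l\le2\Big\|\sum_lc_lv_l\Big\|+\frac14\max_l|c_l|\tag{4.1}$$
*for all finitely supported $(c_l)$.*

*Proof.* For every word $w=(i_1,\dots,i_n)$ and all $k_1,\dots,k_n$, choose $a^w_{k_1\dots k_n}\in B_{X^*}$ norming $\sum_jR_{i_j}(k_j)$. Taking weak$^*$ limits in the last index along a fixed free ultrafilter defines successively $a^w_{k_1\dots k_j}$ for $j=n-1,\dots,0$.

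Put $\varepsilon_l=2^{-l}/12$ and choose $k(l)$ by induction. At stage $l$, consider all words $w$ whose length $n$ and letters are at most $l$, and all $l_1<\dots<l_j<l$ with $0\le j\le n$. Writing $\mathbf k=(k(l_1),\dots,k(l_j))$, we require
$$|\langle a^w_{\mathbf k},v_l\rangle|\le\varepsilon_l,\qquad\text{and, if }j<n,\quad\sum_{i<l}|\langle a^w_{\mathbf k,k(l)}-a^w_{\mathbf k},v_i\rangle|\le\varepsilon_l.\tag{4.2}$$
There are finitely many conditions, and each holds for $k(l)$ in a member of the ultrafilter. So the choice is possible.

Let $A$ be allowed. Its nonempty subsets are allowed too. We may therefore replace $A$ by a nonempty subset maximizing $\|\sum v_l\|$, giving weight zero to the discarded indices.

Write $A=\{l_1<\dots<l_n\}$, $w=(\rho(l_1),\dots,\rho(l_n))$ and $a_j=a^w_{k(l_1)\dots k(l_j)}$. Put $\lambda_l=\langle a_n,v_l\rangle$ on $A$, and $\lambda_l=0$ elsewhere. These numbers add up to $\|\sum_Av_l\|$, and they are nonnegative by maximality.

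For $l\in A$ we have $|\langle a_0,v_l\rangle|\le\varepsilon_l$. If $l\notin A$ and exactly $j$ elements of $A$ precede $l$, write
$$a_n-a_0=(a_j-a_0)+\sum_{q>j}(a_q-a_{q-1}).$$
The first term vanishes if $j=0$, and otherwise has modulus at most $2\varepsilon_l$ at $v_l$. The second part of (4.2) controls the other terms. Thus
$$\sum_l|\langle a_n-a_0,v_l\rangle-\lambda_l|\le3\sum_l\varepsilon_l=\tfrac14 .$$
Since $\|a_n-a_0\|\le2$, this proves (4.1). ∎

*Proof of Theorem 4.1.* Let $X$ be asymptotically $c_0$. This property passes to closed subspaces, so it suffices to check condition (i) for $X$.

Suppose that $X^*$ is nonseparable. Let $D$ be the set of Lemma 2.2(ii), and take $a_0\in D$. Given the subspace $X_j$ of Definition 4.1, Lemma 2.2(i) lets us choose $a_j\in D$ and $v_j\in B_{X_j}\cap\ker a_{j-1}$ with
$$\langle a_j,v_j\rangle\ge\varepsilon/3,\qquad|\langle a_j-a_{j-1},v_1+\dots+v_{j-1}\rangle|\le\varepsilon/12 .$$
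Then $N\varepsilon/4\le\langle a_N,\sum v_j\rangle\le K$ for every $N$, which is impossible.

Suppose that there is an evasive tree, and let $t_1,\dots,t_N$ be the children of a node $s$. By Lemma 2.2(i) we can choose successively $r_j\succeq t_j$ and $v_j\in B_{X_j}\cap\bigcap_{i<j}\ker x_{r_i}^*$ with
$$\langle x_{r_j}^*,v_j\rangle\ge1/3,\qquad|\langle x_{r_j}^*,v_1+\dots+v_{j-1}\rangle|\le1/12 .$$
Every $x_{r_j}^*$ is then at least $1/4$ at $\sum v_i$. This contradicts (3.1) when $2^{|s|}>4K$.

Conversely, suppose that all closed subspaces satisfy (i). Then $X^*$ is separable, and we may assume that $\dim X=\infty$. By an *array* we mean finitely many weakly null sequences in $B_X$, called its rows. A *transversal sum* is a sum of one term from each row.

*First case: for every $n\ge1$ there is an array all of whose transversal sums have norm at least $3\cdot8^n$.* We show that this is impossible. Let $N_n$ be the number of rows of the $n$th array. Let $R_1$ be a normalized weakly null sequence, and list after it the rows of the first array, then those of the second, and so on.

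Let $T$ be the tree of finite sequences $s=(j_1,\dots,j_{|s|})$ with $1\le j_n\le N_n$. Choose pairwise distinct integers
$$l(s,n)\ge1+N_1+\dots+N_n\qquad(s\in T,\ 0\le n\le|s|).$$
For $n\ge1$, let $\rho(l(s,n))$ be the position in our list of row $j_n$ of the $n$th array. Put $\rho=1$ elsewhere. With $(v_l)$ given by Lemma 4.2, set
$$y_s=\sum_{n=0}^{|s|}4^{-n}v_{l(s,n)},\qquad E=\operatorname{CL}\operatorname{span}\{y_s:s\in T\}.$$

Let $x=\sum c_sy_s$ be a finite sum. Applying (4.1) to $\pm x$ and to the allowed singletons $\{l(s,0)\}$ gives $\max|c_s|\le3\|x\|$. So the coordinate functionals $y_s^*$ extend to $E$. They are weak$^*$ null and satisfy $1/2\le\|y_s^*\|\le3$.

Let $|s|=n-1$, let $t_1,\dots,t_{N_n}$ be the children of $s$, and let $r_j\succeq t_j$. The set $A=\{l(r_j,n):j\le N_n\}$ is allowed, and $\sum_Av_l$ is a transversal sum of the $n$th array. For $\|x\|\le1$, inequality (4.1) gives
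$$4^{-n}\cdot3\cdot8^n\min_jc_{r_j}\le3,$$
that is, $\min_jc_{r_j}\le2^{-n}$. By density, the functionals $y_s^*/\|y_s^*\|$ satisfy (3.1) on $B_E$. They form an evasive tree in $E^*$, contrary to our assumption.

*Second case: there is $L$ such that every array has a transversal sum of norm less than $L$.* We use a repetition device similar to one in [8].

Let $(x_k^i)$ generate an asymptotic model, and let $|\alpha_1|,\dots,|\alpha_n|\le1$. Apply Lemma 4.2 to the rows $(\alpha_ix_k^i)_k$, $i\le n$, with $\rho$ running periodically through $1,\dots,n$. Then apply our assumption to tails of the selected rows. We obtain successive finite sets $I_1<I_2<\dots$, starting as late as we wish, such that $\rho$ maps each $I_q$ bijectively onto $\{1,\dots,n\}$ and
$$b_q=\sum_{l\in I_q}v_l\quad\text{satisfies}\quad\|b_q\|<L.$$

The sequence $(b_q/L)$ is weakly null. Our assumption, applied to $n$ disjoint subsequences of it, gives $q_1<\dots<q_n$ with $\|\sum_ib_{q_i}\|<L^2$.

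Choose $l_i\in I_{q_i}$ with $\rho(l_i)=i$. If $\min I_1\ge n$, these indices form an allowed set, and (4.1) gives $\|\sum_iv_{l_i}\|\le2L^2+1$. Hence
$$\Big\|\sum_{i\le n}\alpha_i\mathbf e_i\Big\|\le2L^2+1 .$$
By weak lower semicontinuity of the norm, $(\mathbf e_i)$ is a normalized monotone basic sequence, so $\|\sum\alpha_i\mathbf e_i\|\ge\frac12\max|\alpha_i|$. The model is therefore equivalent to the basis of $c_0$. As $X^*$ is separable, $X$ does not contain $\ell_1$, and Lemma 4.1 completes the proof. ∎

## 5. Finitely many objectives

When $Y=\mathbb R^m$, more spaces become available and the value of $\gamma$ matters.

**THEOREM 5.1.** *Let $1<p<\infty$ and $m\ge2$, and let $X$ be a separable space with an asymptotic upper $p$-estimate.*

(i) *If $1<\gamma<p$ and $m\le1+2p(\gamma-1)/\gamma$, then $DF$ is generically exact for every admissible $F$ into $\mathbb R^m$.*

(ii) *If $m<p$, then for all admissible data with $Y=\mathbb R^m$ the frontier of $(P_x)$ is attained for generic $x$.*

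(iii) *For $X=\ell_p$, the bound on $m$ in* (ii) *is necessary. So is the bound in* (i)*, provided that $\gamma\le2$ and $\gamma<p$.*

We first prove a quantitative counterpart of Proposition 3.1.

**PROPOSITION 5.1.** *Let $X$ be as in Theorem 5.1, $1<\gamma<p$ and $k\ge1$. Let $g_z(x)$ be a Lipschitz function of $(x,z)\in V\times\mathbb R^k$, where $V$ is an open ball, and let every $g_z$ satisfy (2.2) with a common $c>0$.*

*Suppose that there are $\kappa>0$ and $0<\beta\le p(\gamma-1)/\gamma$ such that the following holds for all small $h>0$. Whenever $g_z(x')-g_z(x)\ge h$, the set*
$$\{z':|z'-z|\le\sqrt h,\ g_{z'}(x')-g_{z'}(x)\ge h/2\}\tag{5.1}$$
*has measure at least $\kappa h^\beta$. Then at generic $x\in V$ all the $g_z$ are tight.*

*Proof.* Otherwise, for $x$ in a nonmeagre set $A$, some $g_{z(x)}$ satisfies Lemma 2.1(ii) at $x$ with a fixed $\varepsilon$. For small $t>0$ put
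$$h=\varepsilon t/4,\qquad n=\lfloor c_1t^{-p(\gamma-1)/\gamma}\rfloor ,$$
where $c_1>0$ is independent of $t$ and ensures that $c(Kn^{1/p}t)^\gamma\le h/8$. By the bound on $\beta$, there is $c_2>0$ with $n\kappa h^\beta\ge c_2$ for all small $t$.

Shrinking $A$, we find a cube $Q$ of volume $c_2/2$ such that all $z(x)$ lie in the concentric cube of half the side. We also find a ball $B(x_0,R)$ in which $A$ is dense, with $B(x_0,2R)\subset V$. For small $t$, the following two statements hold at each $x\in B(x_0,R)$.

(a) Every subspace $E$ of finite codimension contains a vector $v$ with $\|v\|\le t$ such that $g_z(x+v)\ge g_z(x)+h/2$ for $z$ in a subset of $Q$ of measure at least $c_2/n$.

Indeed, take $\tilde x\in A$ close to $x$, with its functionals $a$ and $d_i$ from Lemma 2.1(ii). For large $i$, Lemma 2.2(i) gives $v\in E\cap\ker a$ with $\|v\|\le t$ and $\langle d_i,v\rangle\ge t/3$. Since $ct^\gamma<\varepsilon t/12$, we get $g_{z(\tilde x)}(x+v)\ge g_{z(\tilde x)}(x)+h$. Now use (5.1).

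(b) There is a subspace $E(x)$ of finite codimension such that
$$g_z(x+v)\ge g_z(x)-c\|v\|^\gamma-h/8$$
for all $z\in Q$ and all $v\in E(x)$ with $x+v\in V$.

For this, choose one element of $\partial g_z(x)$ for each $z$ in a sufficiently fine finite net of $Q$, and intersect their kernels.

Put $N=\lfloor c_3t^{-p/\gamma}\rfloor$, where $c_3>0$ and $K(c_1c_3)^{1/p}<R$. For $j\le nN$, define $x_j=x_{j-1}+v_j$, with $v_j$ given by (a) at $x_{j-1}$. We take $v_j$ in $E(x_0)\cap\dots\cap E(x_{j-1})$. We also take it in the subspaces that Definition 4.1, applied to the vectors $v_l/t$, prescribes for each of the finitely many intervals of indices containing $j$. Then
$$\|x_j-x_i\|\le K(j-i)^{1/p}t\quad\text{for }i<j,$$
so the path stays in $B(x_0,R)$.

Consider $n$ consecutive steps starting at $x_i$, and put $M_j(z)=\max_{i\le l\le j}g_z(x_l)$. By (b),
$$g_z(x_j)\ge M_j(z)-h/4\quad\text{for }z\in Q\text{ and }i\le j\le i+n.$$
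By (a), each of these steps therefore raises $M_j$ by at least $h/4$ on a set of measure at least $c_2/n$. Consequently
$$\int_Q[g_z(x_{i+n})-g_z(x_i)]\,dz\ge\frac h4\Big(c_2-\frac{c_2}2\Big)=\frac{c_2h}8 .$$

Along the whole path, $\int_Qg_z\,dz$ increases by at least $Nc_2h/8$. This is of order $t^{1-p/\gamma}$, so it tends to infinity as $t\to0$. But this integral is Lipschitz, hence bounded, on $V$. ∎

*Proof of Theorem 5.1.* Put $k=m-1$ and give $\mathbb R^m$ its Euclidean norm.

(i) It suffices to work on a ball $V$ where $F$ is bounded and Lipschitz for the Hausdorff distance. We may assume that $c>0$. Take a cube containing the $1$-neighbourhood of $F(V)$. For $z$ in the hyperplane of one of its faces, put
$$g_z(x)=\operatorname{dist}(z,F(x))\ge1.$$
This function is Lipschitz, satisfies (2.2) in $x$, and obeys
$$0\le g_{z+w}(x)+g_{z-w}(x)-2g_z(x)\le|w|^2 .$$

Suppose that $g_z(x')-g_z(x)\ge h$ and $|w|\le\sqrt h$. Then at least one of $z\pm w$ belongs to the set (5.1). So Proposition 5.1 applies to each of the $2m$ hyperplanes, with $\beta=k/2$.

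Let $x$ be a point where all these functions are tight. Given a unit vector $u$, let $y$ minimize $u$ on $F(x)$, and let $z$ be the point where the ray $y-\mathbb R_+u$ leaves the cube. Then $g_z\ge\sigma_u-\langle u,z\rangle$, with equality at $x$. Hence $\partial_\delta\sigma_u(x)\subset\partial_\delta g_z(x)$, and $\sigma_u$ is tight at $x$. Apply Lemma 2.1(i).

(ii) Since $k<p-1$, we can choose $\gamma\in\,]1,p[$ with $k\le p(\gamma-1)/\gamma$. The functions (2.5) satisfy $g_{y+te}=g_y+t$, so it suffices to let $y$ run through a hyperplane complementary to $e$. They are Lipschitz in $y$, so the set (5.1) contains a ball of radius proportional to $h$. Apply Proposition 5.1 with $\beta=k$ and $c=1$, and then Lemma 2.3.

(iii) *First case: $\gamma\le2$, $\gamma<p$ and $k/2>p(\gamma-1)/\gamma$.* For $x=(x_i)$ in the open unit ball of $\ell_p$, put
$$S_i=\sum_{j\ge i}|x_j|^p,\qquad h_i(x)=x_i-S_i^{\gamma/p}.$$
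As $\gamma\le\min(p,2)$, the function $\Phi=\|\cdot\|^\gamma$ satisfies
$$\Phi(x+v)\le\Phi(x)+\Phi'(x;v)+M\|v\|^\gamma$$
for some $M$ (see [20]). Hence the $h_i$ satisfy (2.2) with $c=2M$. Condition (a) of Lemma 3.1 holds with the unit vectors of $\ell_p$.

Put $\beta=\min(k/2,p)$ and $\theta=\gamma(p-\beta)/p\in[0,1[$. If $h_i(x)>0$, then $x_i>S_i^{\gamma/p}$, and so
$$h_i(x)^{k/2}\le x_i^\beta\le(S_i-S_{i+1})S_i^{-\theta}.$$
Therefore $\sum_ih_i(x)_+^{k/2}\le\int_0^1s^{-\theta}ds<\infty$. Whatever the centres $z_i\in\mathbb R^k$, the measure of $\{z:\varphi(x,z)>0\}$ is thus bounded independently of $x$.

Take a cube $Q$ whose volume is twice this bound, and let $(z_i)$ be dense in $Q$. Fubini's theorem gives condition (b) of Lemma 3.1. We obtain an admissible $F$ into $\mathbb R^m$ for which $DF$ is nowhere exact.

*Second case: $m\ge p$.* Put $g_0=0$, and let $g_n(x)$ be the least $s\ge g_{n-1}(x)$ such that
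$$\sum_{i\le n}(x_i+g_{i-1}(x)-s)_+^k\le1.\tag{5.2}$$
By induction, $g_n$ has a convex epigraph and depends only on $x_1,\dots,x_n$.

If $g_{j-1}(x)\le s<g_j(x)$, then the sum in (5.2) with $n=j$ exceeds $1$, and it involves only indices $i$ with $g_{i-1}(x)\le s$. Integration in $s$ gives, for $\|x\|\le1$,
$$g_n(x)\le\sum_{i\le n}\int_{g_{i-1}(x)}^\infty(x_i+g_{i-1}(x)-s)_+^k\,ds\le\sum_i|x_i|^m\le1.$$
So $g_n$ increases on $B_X$ to a limit $g$, and
$$\sum_i(x_i+g_{i-1}(x)-g(x))_+^k\le1.\tag{5.3}$$

On $\frac12B_X$, the subgradients of $g_{i-1}$ have norm at most $2$ and are supported in the first $i-1$ coordinates. By compactness in these coordinates, there are a finite set $D_i$ of such subgradients and numbers $\tau_i(b)\in[-3,3]$ such that
$$g_{i-1}(x)-\frac2i\le\max_{b\in D_i}\{\langle b,x\rangle-\tau_i(b)\}\le g_{i-1}(x)-\frac1i\quad\text{on }\tfrac12B_X.\tag{5.4}$$

Take $Y^+=\mathbb R^m_+$ and $e=(1,\dots,1)$, so that $\xi(y)=\max_jy_j$. In the hyperplane $e^\perp$, choose a cube $Q$ of larger volume than the simplex $\{\xi\le1\}$. Let $(z_i)$ be dense in $Q$. With $\mathbf e_i^*$ the coordinate functionals of $\ell_p$, put
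$$C=\bigcup_i(D_i+\mathbf e_i^*),\qquad f(b+\mathbf e_i^*)=z_i+\tau_i(b)e.$$
The set $C$ is bounded, closed and discrete, and $f$ is bounded. So these data are admissible.

Let $\|x\|\le1/2$. By (5.3) and a comparison of volumes, some $\zeta\in Q$ satisfies
$$\xi(z_i-\zeta)\ge x_i+g_{i-1}(x)-g(x)\quad\text{for all }i.$$
Put $\bar y=\zeta-g(x)e$. Taking $z_i\to\zeta$ and a maximizing $b$ in (5.4) shows that $\bar y\in\operatorname{CL}f_x(C)$. On the other hand, (5.4) gives
$$\xi(f_x(b+\mathbf e_i^*)-\bar y)\ge1/i>0\quad\text{for all }i\text{ and all }b\in D_i.$$
Thus $\bar y$ is an unattained point of the frontier. Since this happens for every $x\in\frac12B_X$, the proof is complete. ∎

**COROLLARY 5.1.** *Let $X=\ell_2$.*

(i) *There are admissible data with two objectives such that the frontier of $(P_x)$ is attained for no $x$ with $\|x\|\le1/2$.*

(ii) *Let $1<\gamma<2$. The contingent derivative of every admissible multifunction into $\mathbb R^2$ is generically exact if and only if $\gamma\ge4/3$.*
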